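# A Short Proof of the Convergence of the Constrained Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Gretton, Smola, Bousquet, Herbrich, Schölkopf and Logothetis on the exponential convergence of the constrained covariance (COCO). The proof applies one convexity inequality once to each observation. It needs no symmetrisation, decoupling, union bound or estimate of the expected error, and it quotes no concentration theorem. The resulting bound is stronger than the original: it is two-sided, and the additive term $134/\sqrt n$ is absent.

## 1 Introduction

Kernel measures of dependence compare two random variables through the covariances of their images under functions in reproducing kernel Hilbert spaces (RKHSs) [2, 6, 7]. The largest such covariance over the two unit balls is the constrained covariance. To use it in a test, one must know that a large value on a sample is unlikely to arise by chance. The main theorem of Gretton et al. [7, Theorem 15] provides this guarantee. For kernels bounded by 1 and $n>1$ observations, the sample value $\mathrm{COCO}_n$ satisfies

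$$\mathrm{COCO}_n\le \mathrm{COCO}+\frac{134}{\sqrt n}+\sqrt{\frac{18\log(2/\delta)}{n}} \tag{1.1}$$

with probability at least $1-\delta$. Their proof splits the error in two and applies McDiarmid's inequality [11] to each part. It then bounds the two expectations using symmetrisation, the Hoeffding decomposition, decoupling, and a Rademacher chaos estimate.

The simplest route to (1.1) that we can assemble from later work passes to the Hilbert–Schmidt norm of the covariance operator, as in [6], and has two stages. The first bounds the expected error, either by a second moment calculation [5] or by reduction to several empirical means (compare [1, Appendix B.3] and [13, Proposition A.1]). The second bounds the fluctuation about this expectation by McDiarmid's inequality, which is itself proved by integrating out the observations one at a time. Recent operator norm bounds for cross-covariances [3] rest on chaining, and have unspecified constants.

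In Section 4 we remove the first stage entirely. We integrate out the observations directly in the hyperbolic cosine of the norm of the error. When none remain, the error vector is zero, because the estimator is unbiased, so there is no expectation left to estimate. The whole argument is about as long as the usual proof of McDiarmid's inequality alone. The only estimate specific to covariances is that the terms containing a given observation have total weight $3/n$.

The closest earlier work is that of Pinelis [12], from whom we take the hyperbolic cosine; see also [9, 10] for dimension-free martingale inequalities. His Hoeffding-type inequality uses bounds on *centred* increments. Applied to the martingale below, it cannot give a constant better than 32 in place of 18 (Appendix A.2), and so does not yield (1.1). Our Lemma 4 avoids centring by combining the hyperbolic cosine with Hoeffding's two-point estimate [8]. The centred case of the lemma, the comparison with a two-point law, and the benefit of not centring scalar variables are all known. We have not seen the uncentred vector form, or this use of it, elsewhere.

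The same argument recovers the other convergence bound of [7] with a better constant (Section 4.2). For completeness, Section 3 proves the other principal result of that report, the characterisation of independence [7, Theorem 8]. That section only condenses the original density argument, and is not used afterwards.

## 2 Definitions and Background

Let $\mathsf z_i=(\mathsf x_i,\mathsf y_i)$, $1\le i\le n$, be independent copies of a random pair $(\mathsf x,\mathsf y)$ in $\mathcal X\times\mathcal Y$, where $n>1$. Let $\mathcal F,\mathcal G$ be real RKHSs on $\mathcal X,\mathcal Y$, with bounded, jointly measurable kernels $k_f,k_g$ and unit balls $F,G$. Put $\phi(x)=k_f(x,\cdot)$ and $\psi(y)=k_g(y,\cdot)$. Then $f(x)=\langle f,\phi(x)\rangle$ and $\|\phi(x)\|^2=k_f(x,x)$, and likewise for $\psi$. In particular, $k_f(x,x)\le1$ exactly when $|f(x)|\le 1$ for all $f\in F$.

**Definition 1 (Population and sample COCO).** Write

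$$\widehat{\mathrm{cov}}(f,g):=\frac1n\sum_{i}f(\mathsf x_i)g(\mathsf y_i)-\frac1{n(n-1)}\sum_{i\ne j}f(\mathsf x_i)g(\mathsf y_j).$$

Its expectation is $\mathrm{cov}(f,g):=\mathbf E[f(\mathsf x)g(\mathsf y)]-\mathbf Ef(\mathsf x)\,\mathbf Eg(\mathsf y)$. We set¹

$$\mathrm{COCO}:=\sup_{f\in F,\,g\in G}\mathrm{cov}(f,g),\qquad \mathrm{COCO}_n:=\sup_{f\in F,\,g\in G}\widehat{\mathrm{cov}}(f,g).$$

As in [6], we represent the covariances in the Hilbert tensor product $\mathcal F\otimes\mathcal G$, whose inner product satisfies $\langle f\otimes g,f'\otimes g'\rangle=\langle f,f'\rangle\langle g,g'\rangle$. Define²

$$\mathsf U:=\frac1n\sum_i\phi(\mathsf x_i)\otimes\psi(\mathsf y_i)-\frac1{n(n-1)}\sum_{i\ne j}\phi(\mathsf x_i)\otimes\psi(\mathsf y_j),\qquad C:=\mathbf E\mathsf U. \tag{2.1}$$

Then $\widehat{\mathrm{cov}}(f,g)=\langle\mathsf U,f\otimes g\rangle$ and $\mathrm{cov}(f,g)=\langle C,f\otimes g\rangle$. By Cauchy–Schwarz,

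$$|\mathrm{COCO}_n-\mathrm{COCO}|\le\sup_{f\in F,\,g\in G}|\langle \mathsf U-C,f\otimes g\rangle|\le\|\mathsf U-C\|. \tag{2.2}$$

¹ In [7, Theorem 13], $\widehat{\mathrm{cov}}$ is printed with the opposite sign. The supremum is unaffected, since $F=-F$. The plug-in estimate of [7, Definition 3] equals $\frac{n-1}{n}\mathrm{COCO}_n$.

² The mean of a bounded random vector is defined by $\langle\mathbf E\mathsf v,h\rangle=\mathbf E\langle\mathsf v,h\rangle$ for all $h$. Inner products between the vectors built from (2.1) are measurable functions of the sample, so separability is not needed.

## 3 A Test for Independence

We first recall why COCO measures dependence.

**Definition 2 (Universal kernel).** A continuous kernel on a compact metric space is universal if every continuous function is a uniform limit of functions in its RKHS.

**Theorem 3 (COCO characterises independence).** *If $k_f$ and $k_g$ are universal, then $\mathrm{COCO}=0$ if and only if $\mathsf x$ and $\mathsf y$ are independent.*

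*Proof.* Independence makes every covariance vanish. Conversely, if $\mathrm{COCO}=0$, then scaling and changing signs show that $\mathrm{cov}$ vanishes on $\mathcal F\times\mathcal G$. This bilinear form satisfies $|\mathrm{cov}(f,g)|\le2\|f\|_\infty\|g\|_\infty$, so by density it vanishes on all pairs of continuous functions.

For nonempty closed sets $A,B$, take $f=e^{-j\,d(\cdot,A)}$ and $g=e^{-j\,d(\cdot,B)}$, and let $j\to\infty$. Bounded convergence gives $\mathbf P(\mathsf x\in A,\mathsf y\in B)=\mathbf P(\mathsf x\in A)\mathbf P(\mathsf y\in B)$. The closed sets form a $\pi$-system generating the Borel sets, so independence follows. □

## 4 Bounds

We now bound the right side of (2.2). The triangle inequality is enough to obtain (1.1), so we treat this case first. A slightly finer estimate then gives the companion upper bound.

### 4.1 Lower bound

Our one tool bounds the cost of replacing a random vector by its mean.

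**Lemma 4 (Replacement by the mean).** *In a real Hilbert space, let $w$ be a fixed vector and let $\mathsf v$ be a random vector with $\|\mathsf v\|\le b$, where $b>0$. Then*

$$\mathbf E\cosh\|w+\mathsf v\|\le e^{b^2/2}\cosh\|w+\mathbf E\mathsf v\|.$$

*Proof.* Write $w=r\theta$ with $r\ge0$ and $\|\theta\|=1$. Put $\mathsf s=\langle\theta,\mathsf v\rangle/b\in[-1,1]$ and $m=\mathbf E\mathsf s$. Then

$$\|w+\mathsf v\|^2\le r^2+2rb\,\mathsf s+b^2=\frac{1+\mathsf s}2(r+b)^2+\frac{1-\mathsf s}2(r-b)^2.$$

The function $u\mapsto\cosh\sqrt u=\sum_{j\ge0} u^j/(2j)!$ is increasing and convex on $[0,\infty)$. Hence

$$\mathbf E\cosh\|w+\mathsf v\|\le\frac{1+m}2\cosh(r+b)+\frac{1-m}2\cosh(r-b)=\frac{e^rM(b)+e^{-r}M(-b)}2, \tag{4.1}$$

where $M(t):=\cosh t+m\sinh t>0$. The function $\log M$ has value $0$ and slope $m$ at the origin, and $(\log M)''=1-(M'/M)^2\le1$. Thus $M(\pm b)\le e^{\pm mb+b^2/2}$, and (4.1) is at most $e^{b^2/2}\cosh(r+mb)$. Finally, $|r+mb|=|\langle\theta,w+\mathbf E\mathsf v\rangle|\le\|w+\mathbf E\mathsf v\|$. □

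The main theorem follows by applying the lemma $n$ times.

**Theorem 5 (Convergence of COCO).** *Suppose $k_f(x,x)\le1$ and $k_g(y,y)\le1$ for all $x,y$. For every $n>1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$|\mathrm{COCO}_n-\mathrm{COCO}|\le\|\mathsf U-C\|\le\sqrt{\frac{18\log(2/\delta)}n}.$$

*In particular, (1.1) holds.*

*Proof.* Let $\mathbf E_k$ denote integration over $\mathsf z_{k+1},\dots,\mathsf z_n$, and put $\mathsf D_k=\mathbf E_k\mathsf U-C$. Then $\mathsf D_n=\mathsf U-C$, $\mathsf D_0=0$, and $\mathbf E_{k-1}\mathsf D_k=\mathsf D_{k-1}$.

Write $\mathsf U=\mathsf W_k+\mathsf V_k$, where $\mathsf V_k$ collects the terms of (2.1) containing the index $k$, so that $\mathsf W_k$ does not involve $\mathsf z_k$. Each tensor in (2.1) has norm at most 1, and therefore

$$\|\mathsf V_k\|\le\frac1n+\frac{2(n-1)}{n(n-1)}=\frac3n. \tag{4.2}$$

Fix $\lambda>0$ and $\mathsf z_1,\dots,\mathsf z_{k-1}$. Then $\lambda\mathsf D_k$ is the sum of the fixed vector $\lambda(\mathbf E_k\mathsf W_k-C)$ and the random vector $\lambda\mathbf E_k\mathsf V_k$, whose norm is at most $3\lambda/n$. By Lemma 4,

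$$\mathbf E_{k-1}\cosh\|\lambda\mathsf D_k\|\le e^{9\lambda^2/(2n^2)}\cosh\|\lambda\mathsf D_{k-1}\|.$$

Applying this for $k=n,\dots,1$ gives $\mathbf E\cosh\|\lambda\mathsf D_n\|\le e^{9\lambda^2/(2n)}$. Since $\cosh u\ge e^u/2$, Markov's inequality with $\lambda=nt/9$ yields, for every $t>0$,

$$\mathbf P(\|\mathsf U-C\|\ge t)\le2e^{9\lambda^2/(2n)-\lambda t}=2e^{-nt^2/18}.$$

Set the right side equal to $\delta$ and use (2.2). □

### 4.2 Upper bound

The companion result [7, Theorem 13] bounds $\mathrm{COCO}-\mathrm{COCO}_n$ by $\sqrt{c\log(2/\delta)/n}$, where $c=2/(\sqrt2-1)^2\approx11.66$. Moving one tensor between $\mathsf V_k$ and $\mathsf W_k$ improves on this constant too.

**Theorem 6 (A smaller constant).** *Theorem 5 holds with 8 in place of 18.*

*Proof.* The preceding proof uses only two properties of the splitting $\mathsf U=\mathsf W_k+\mathsf V_k$: the first summand does not involve $\mathsf z_k$, and the second satisfies (4.2). Appendix A.1 gives such a splitting with $2/n$ in place of $3/n$. Hence $\mathbf E\cosh\|\lambda\mathsf D_n\|\le e^{2\lambda^2/n}$, and the choice $\lambda=nt/4$ gives $\mathbf P(\|\mathsf U-C\|\ge t)\le2e^{-nt^2/8}$. □

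Consequently, the test that rejects independence when $\mathrm{COCO}_n>\tau:=\sqrt{8\log(2/\alpha)/n}$ has Type I error at most $\alpha$. Whenever $\mathrm{COCO}>\tau$, its Type II error is at most $2e^{-n(\mathrm{COCO}-\tau)^2/8}$.

## A Proofs

Neither calculation below is needed for Theorem 5.

### A.1 A splitting with radius $2/n$

Fix the sample and an index $k$. Put $a=\phi(\mathsf x_k)$ and $b=\psi(\mathsf y_k)$, and let $u$ and $v$ be the averages of $\phi(\mathsf x_j)$ and $\psi(\mathsf y_j)$ over $j\ne k$. All four vectors have norm at most 1, and $n\mathsf V_k=a\otimes b-a\otimes v-u\otimes b$. Set

$$\mathsf V_k'=\mathsf V_k-\tfrac1n\,u\otimes v,\qquad\mathsf W_k'=\mathsf W_k+\tfrac1n\,u\otimes v.$$

Then $\mathsf U=\mathsf W_k'+\mathsf V_k'$, and $\mathsf W_k'$ does not involve $\mathsf z_k$. Grouping the four products as in the Clauser–Horne–Shimony–Holt inequality [4], we obtain

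$$\begin{aligned}
n^2\|\mathsf V_k'\|^2&=\|a\otimes(b-v)-u\otimes(b+v)\|^2\\
&=\|a\|^2\|b-v\|^2+\|u\|^2\|b+v\|^2-2\langle a,u\rangle\left(\|b\|^2-\|v\|^2\right)\\
&\le2\|b\|^2+2\|v\|^2+2\left|\|b\|^2-\|v\|^2\right|\\
&=4\max\left(\|b\|^2,\|v\|^2\right)\le4.
\end{aligned}$$

### A.2 The cost of centring

For a martingale in a separable Hilbert space with $\mathsf D_0=0$ and $\sum_k\operatorname{ess\,sup}\|\mathsf D_k-\mathsf D_{k-1}\|^2\le B^2$, Pinelis [12, Theorem 3.5] gives $\mathbf P(\|\mathsf D_n\|\ge t)\le2e^{-t^2/(2B^2)}$.

Take linear kernels on $\{-1,1\}$, and let $\mathsf x=\mathsf y$ have mean $\mu\in(-1,0)$. The martingale of Section 4.1 then has increments

$$\mathsf D_k-\mathsf D_{k-1}=-\frac2n(\mathsf x_k-\mu)\,\frac{\sum_{j<k}\mathsf x_j+(n-k)\mu}{n-1}.$$

With positive probability, $\mathsf x_k=1$ and all earlier observations equal $-1$. On this event the increment tends to $4/n$ as $\mu\to-1$. A value of $B^2$ valid for all distributions is therefore at least $16/n$, and the resulting deviation bound is at least $\sqrt{32\log(2/\delta)/n}$. For small $\delta$, this exceeds the sum of the two error terms in (1.1).
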